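# Strong Duality for Cubic Generalized Trust Region Subproblem: Polynomial S-Lemma with Interval Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h$ be a quadratic function of $n$ variables with indefinite Hessian. We prove that the S-lemma with interval bounds $\alpha\le h\le\beta$, with sums of squares as multipliers, holds for all objectives of degree at most $D$ if and only if $D\le3$ or $n=2$. Hence Lasserre's hierarchy is exact at a finite order for every cubic objective, although the feasible set is unbounded and no regularity is assumed. This order admits no uniform bound, but nonnegativity of a cubic can be tested by two linear matrix inequalities of size $n+2$.

## 1 Introduction

We study the problem
$$
({\rm P})\qquad \inf\ f(x)\quad {\rm s.t.}\quad \alpha\le h(x)\le\beta,
$$
where $-\infty<\alpha<\beta<+\infty$, $f$ is a polynomial on $\mathbb R^n$, and
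$$
h(x):=x^TBx+2b^Tx+d
$$
with $B$ symmetric. Its feasible set is denoted by $K$.

When $f$ is quadratic, (P) is the interval bounded generalized trust region subproblem [14, 19]. Wang and Xia settled its duality theory, and a question of Pong and Wolkowicz [14], by the following result.

**Theorem 1 ([20]).** *Let $f$ be quadratic, $B\ne0$, and $\alpha<h(\bar x)<\beta$ for some $\bar x$. If $f\ge0$ on $K$, there are numbers $\mu_\pm\ge0$ such that $f+\mu_-(h-\beta)+\mu_+(\alpha-h)\ge0$ on $\mathbb R^n$.*

We ask up to which degree of $f$ such a certificate exists. In higher degree the natural multipliers are sums of squares of polynomials (SOS), so we set
$$
T:=\{(\beta-h)\sigma_0+(h-\alpha)\sigma_1:\ \sigma_0,\sigma_1\text{ are SOS}\}.
$$
For $u=(h-\alpha)/(\beta-\alpha)$ and $v=1-u$ we have $1=u+v$, $uv=uv^2+vu^2$, $u=u^2+uv$ and $v=v^2+uv$. Therefore
$$
T=\{\sigma+\tau(h-\alpha)(\beta-h):\ \sigma,\tau\text{ are SOS}\}.
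$$
In particular, $T$ contains every SOS and is closed under addition and multiplication. The corresponding dual problems are
$$
({\rm D}_r)\qquad \sup\{s:\ f-s=(\beta-h)\sigma_0+(h-\alpha)\sigma_1,\ \ \sigma_i\text{ SOS},\ \deg\sigma_i\le2r\}.
$$
Up to a shift in the order, these semidefinite programs form Lasserre's hierarchy [10].

When $B\succ0$, the set $K$ is compact, and the hierarchy is exact at a finite order under nondegeneracy conditions at the minimizers [13]. For cubics on the two-dimensional sphere, an exact semidefinite description is given in [8].

When $B=0$ and $n=2$, Marshall showed that the degree of $f$ need not be restricted.

**Theorem 2 ([11]).** *Every polynomial in $(t,x)$ that is nonnegative on $[\alpha,\beta]\times\mathbb R$ equals $\sigma+\tau(t-\alpha)(\beta-t)$ for some SOS $\sigma,\tau$.*

Its extensions in [12, 17] also concern two-dimensional sets. In dimension three or more, some nonnegative polynomial always lacks a certificate [16].

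When $B$ is indefinite, $K$ is unbounded, and we know of no general exactness result beyond degree two. One may look for a multiplier on each level set $\{h=t\}$ and try to choose it polynomially in $t$. The parameter-dependent Finsler lemmas of [5, 9] treat such questions under strict definiteness, which fails at the level of a minimizer.

The cubic case of our question is specific to interval bounds. For indefinite $B$, a cubic that is bounded below on $\{h\le\beta\}$ has no cubic terms, since its leading form vanishes wherever $x^TBx<0$. A cubic that is bounded below on $\{h=\beta\}$ agrees there with a quadratic (Lemma 1). New objectives appear only between two distinct finite bounds.

This paper answers the question for every indefinite $B$. Section 2 shows that $T$ contains all polynomials of degree at most $D$ that are nonnegative on $K$ exactly when $D\le3$ or $n=2$. The main part is the cubic case in arbitrary dimension. The planar case is deduced from Theorem 2, and the quartic obstruction adapts a classical construction. Section 3 derives strong duality and shows that the order $r$ cannot be bounded. Section 4 concludes.

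We write $v(\cdot)$ for the optimal value of a problem, with $\sup\emptyset=-\infty$, and $h_t:=h-t$. For a quadratic form $L$, the associated symmetric bilinear form is $L(y,z)$, and $L\succeq0$ means that $L$ is positive semidefinite.

## 2 S-Lemma and Its Extension to Higher Degree

We use three known results. The first is a special case of the S-lemma with equality.

**Theorem 3 ([21]).** *Let $B$ be indefinite. If a quadratic function $q$ is nonnegative on $\{h=t\}$, then $q+\mu h_t\ge0$ on $\mathbb R^n$ for some $\mu\in\mathbb R$.*

**Theorem 4 ([23]).** *If two quadratic forms are never both negative at the same point, then some convex combination of them is positive semidefinite.*

**Theorem 5 ([6]).** *If a symmetric polynomial matrix $M(t)$ is positive semidefinite on $[\alpha,\beta]$, then $M=(\beta-t)P_0^TP_0+(t-\alpha)P_1^TP_1$ for some rectangular polynomial matrices $P_0,P_1$.*

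For such $M$, it follows that $\xi^TM(h)\xi\in T$ for every vector $\xi$ of polynomials. We also need a standard fact.

**(Z)** *A polynomial that vanishes at all real zeros of an indefinite quadratic form is divisible by that form.*

In rank two, the form is a product of two independent linear forms and (Z) is clear. In higher rank, the form is irreducible and changes sign, so [3, Theorem 4.5.1] applies.

The polynomial S-lemma with interval bounds is the equivalence of the following statements:

- (S$_1$) $f\ge0$ on $K$;
- (S$_2$) $f\in T$.

Clearly (S$_2$) implies (S$_1$). For the converse we work under one hypothesis.

**Assumption 1.** *$B$ has a positive and a negative eigenvalue.*

Singular $B$ is allowed. Under Assumption 1, $h$ maps onto $\mathbb R$ and has no local extremum. Hence $\{\alpha<h<\beta\}$ is nonempty and dense in $K$.

**Theorem 6.** *Fix $h$ satisfying Assumption 1, and fix $\alpha<\beta$. Then* (S$_1$) *and* (S$_2$) *are equivalent for all $f$ of degree at most $D$ if and only if $D\le3$ or $n=2$.*

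We prepare the proof with four lemmas, all under Assumption 1.

**Lemma 1.** *Every polynomial $s$ can be written as $s(x)=\hat s(x,h(x))$, where the polynomial $\hat s(x,t)$ has degree at most $\deg s$ when $t$ is given weight two, and the following hold for each $t\in\mathbb R$.*

*(i) If $|s(x)|\le C(1+\|x\|)^j$ on $\{h=t\}$, then $\deg\hat s(\cdot,t)\le j$.*

*(ii) If $s$ is bounded below on $\{h=t\}$, then $\hat s(\cdot,t)$ does not have odd degree.*

*In particular, a polynomial $f$ of degree at most three that is bounded below on a level set of $h$ has the form*
$$
f=q+hl,\qquad \deg q\le2,\quad \deg l\le1. \tag{1}
$$

*Proof.* After a linear change of variables, $x_1^2$ occurs in $h$. Let $\hat s$ be the remainder of $s$ on division by $h(x)-t$ with respect to $x_1$. The division does not raise the weighted degree, and $\hat s$ has degree at most one in $x_1$.

Fix $t$ with $\hat s(\cdot,t)\ne0$, and let $\psi$ be the leading form of $\hat s(\cdot,t)$, of degree $k$. Since $\psi$ has degree at most one in $x_1$, it is not divisible by $x^TBx$. By (Z), there is an $e$ with $e^TBe=0$ and $\psi(e)\ne0$. We may assume $Be\ne0$, because such points are dense in the cone $\{x^TBx=0\}$.

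Choose $w$ with $e^TBw=1$. After subtracting a multiple of $e$ from $w$, we also have $w^TBw=0$. For large $|\lambda|$, the point
$$
x(\lambda)=\lambda e+\frac{t-d-2\lambda b^Te}{2\lambda+2b^Tw}\,w=\lambda e+O(1)
$$
satisfies $h(x(\lambda))=t$. Moreover, $s(x(\lambda))=\psi(e)\lambda^k+O(|\lambda|^{k-1})$ as $\lambda\to\pm\infty$. This proves (i) and (ii).

If $\deg f\le3$, then $\hat f=q+tl$ with $\deg q\le3$ and $\deg l\le1$. Item (ii) excludes $\deg q=3$. ∎

**Lemma 2.** *Let $f(x)=F(x,h(x))$, where the polynomial $F(x,t)$ has degree at most two in $x$. Then $f\in T$ if and only if there is a univariate polynomial $\mu$ such that*
$$
F(x,t)+\mu(t)h_t(x)\ge0,\qquad \forall x\in\mathbb R^n,\ t\in[\alpha,\beta]. \tag{2}
$$
*If $f$ has a representation with $\deg\sigma_i\le2r$, and $\deg_tF\le r+1$, then one can take $\deg\mu\le r$.*

*Proof.* If (2) holds, its left side is $\xi^TM(t)\xi$ with $\xi=(x,1)$ and $M(t)\succeq0$ on $[\alpha,\beta]$. Putting $t=h(x)$ and applying Theorem 5 gives $f\in T$.

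Conversely, let $f=(\beta-h)\sum_js_{0j}^2+(h-\alpha)\sum_js_{1j}^2$. On each level set $\{h=t\}$ with $\alpha<t<\beta$, the function $f$ grows at most quadratically, so every $s_{ij}$ grows at most linearly. By Lemma 1(i), every $\hat s_{ij}$ has degree at most one in $x$. Put
$$
G(x,t):=(\beta-t)\sum_j\hat s_{0j}^2+(t-\alpha)\sum_j\hat s_{1j}^2 .
$$
Since $G-F$ vanishes for $t=h(x)$, we have $G-F=\mu\cdot(h(x)-t)$ for a polynomial $\mu$. Comparing degrees in $x$ shows that $\mu$ depends on $t$ only, which gives (2). If $\deg s_{ij}\le r$, then $\deg_tG\le r+1$, and the degree bound follows. ∎

Theorem 3 supplies a multiplier at each level, but a polynomial choice is not automatic. For example, take $h=x_1^2+x_2^2-x_3^2$, $[\alpha,\beta]=[-1,1]$ and the quartic $f=x_3^2+hx_2^2$. The left side of (2) is
$$
\mu x_1^2+(\mu+t)x_2^2+(1-\mu)x_3^2-\mu t .
$$
The choice $\mu(t)=\max\{0,-t\}$ shows that $f\ge0$ on $K$. However, every valid choice is zero for $t>0$ and positive for $t<0$, so none is a polynomial.

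The next two lemmas exclude such behavior for cubics. For $f$ as in (1), define
$$
f_t:=q+tl,\qquad J(t):=\{\mu\in\mathbb R:\ f_t+\mu h_t\ge0\text{ on }\mathbb R^n\}.
$$
Both $f_t(x)$ and $h_t(x)$ are quadratic in the pair $(x,t)$. Thus (P) becomes a quadratic problem on a nonconvex quadric with two parallel cuts. For a ball with two parallel cuts, see [4]. The next proof uses the geometry of pencils of forms with one negative eigenvalue, developed for convex hulls by Yildiran [22]. Related topological certificates appear in [2].

**Lemma 3.** *Let $f$ have the form (1). Then $f\ge0$ on $K$ if and only if there are $p_0,p_1\ge0$ with $p_0+p_1=1$, numbers $m_0,m_1$, and an affine function $\phi(x,t)$ such that, for all $(x,t)\in\mathbb R^{n+1}$,*
$$
\begin{aligned}
p_0f_t(x)+m_0h_t(x)&\ge(t-\alpha)\phi(x,t),\\
p_1f_t(x)+m_1h_t(x)&\ge(t-\beta)\phi(x,t).
\end{aligned} \tag{3}
$$

*Proof.* Suppose (3) holds, and let $t=h(x)\in(\alpha,\beta)$. Adding the two inequalities with weights $\beta-t$ and $t-\alpha$ gives $f(x)\ge0$. By density, $f\ge0$ on $K$.

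Now suppose $f\ge0$ on $K$. By Theorem 3, $J(t)$ is a nonempty interval for each $t\in[\alpha,\beta]$. If $x^TAx$ is the quadratic part of $q$, then $J(t)\subseteq\{\mu:A+\mu B\succeq0\}$, and this set is bounded by Assumption 1. The graph of $J$ over $[\alpha,\beta]$ is therefore compact. Its fibers are nonempty and connected, so the graph is connected. Hence
$$
\Lambda:=\bigcup_{\tau\in[\alpha,\beta]}J(\tau)
$$
is a compact interval.

Let $L_\mu(z)$, with $z=(x,t,x_0)\in\mathbb R^{n+2}$, be the homogenization of $f_t(x)+\mu h_t(x)$. If $\mu\in J(\tau)$, then $L_\mu$ is nonnegative on the hyperplane $t=\tau x_0$. Consequently,
$$
\text{no }L_\mu\text{ with }\mu\in\Lambda\text{ is negative definite on a two-dimensional subspace.} \tag{4}
$$

If $L_\mu\succeq0$ for some $\mu\in\Lambda$, then (3) holds with $\phi=0$, $p_i=1/2$ and $m_i=\mu/2$. Otherwise, Theorem 4 applied at the endpoints of $\Lambda$ gives a point $\bar z$ with $L_\mu(\bar z)<0$ for all $\mu\in\Lambda$. This point lies on no hyperplane $t=\tau x_0$ with $\tau\in[\alpha,\beta]$. So the linear forms
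$$
u_0:=t-\alpha x_0,\qquad u_1:=t-\beta x_0
$$
are nonzero and have the same sign at $\bar z$. Replacing $\bar z$ by $-\bar z$ if necessary, we assume both are positive.

Choose $\mu_0\in J(\alpha)$ and $\mu_1\in J(\beta)$, and define the open cones
$$
C_i:=\{z:\ L_{\mu_i}(z)<0,\ u_i(z)>0\},\qquad i=0,1.
$$
Both contain $\bar z$. Since $L_{\mu_i}\ge0$ on $\ker u_i$, we have $\{L_{\mu_i}<0\}=C_i\cup(-C_i)$. Expanding $L_{\mu_i}(u_i(z)y-u_i(y)z)\ge0$ gives
$$
L_{\mu_i}(y,z)<0,\qquad \forall y,z\in C_i. \tag{5}
$$
In particular, $C_i$ is convex.

We claim that $C_0\cap(-C_1)=\emptyset$. For a point $z$ in this intersection, (5) gives $L_{\mu_0}(z,\bar z)<0<L_{\mu_1}(z,\bar z)$. Hence $L_\mu(z,\bar z)=0$ for some $\mu$ between $\mu_0$ and $\mu_1$. Since also $L_\mu(z)<0$ and $L_\mu(\bar z)<0$, this contradicts (4).

By separation, there is a linear form $\phi$ that is negative on $C_0\cup C_1$. Then $-u_i\phi>0$ wherever $L_{\mu_i}<0$. As $L_{\mu_i}(\bar z)<0$, Theorem 4 yields numbers $p_i\ge0$ with
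$$
p_iL_{\mu_i}-u_i\phi\succeq0,\qquad i=0,1.
$$
If $p_i=0$, then $\phi$ is a multiple of $u_i$. Since $\phi\neq0$ and $u_0,u_1$ are independent, we have $p_0+p_1>0$. Rescaling and setting $m_i=p_i\mu_i$ and $x_0=1$ gives (3). ∎

Inequalities (3) provide a linear-fractional multiplier. We now remove its denominator. The key point is that a nonpolynomial linear-fractional multiplier of this kind can be perturbed at all but finitely many levels.

**Lemma 4.** *Let $[\alpha,\beta]=[0,1]$, and let $f\ge0$ on $K$ have the form (1) with $l$ nonconstant. Then there is a polynomial $\mu$ with $\mu(t)\in J(t)$ for all $t\in[0,1]$.*

*Proof.* Take a solution of (3), and put
$$
p(t):=(1-t)p_0+tp_1,\qquad m(t):=(1-t)m_0+tm_1 .
$$
Then $p(t)f_t+m(t)h_t\ge0$ on $\mathbb R^n$ for $t\in[0,1]$.

If $p_0=0$, then $m_0h\ge0$ on $\mathbb R^n$, so $m_0=0$ and the constant $m_1/p_1$ lies in every $J(t)$. The case $p_1=0$ is symmetric. So let $p_0,p_1>0$ and $\mu_i:=m_i/p_i$. If $p_0=p_1$ or $\mu_0=\mu_1$, then $m/p$ is already a polynomial. We therefore assume
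$$
p_0\ne p_1,\qquad \mu_0\ne\mu_1 .
$$

*Step 1: two identities.* Write $\phi(x,t)=\phi(x,0)-\gamma t$, and define the affine functions
$$
g_i:=\tfrac12\big(p_il-m_i-\phi(\cdot,i)\big),\qquad i=0,1.
$$
With $\tau=t-i$, the inequalities (3) read
$$
p_if_i+m_ih_i+2\tau g_i+\gamma\tau^2\ge0,\qquad \forall x\in\mathbb R^n,\ \tau\in\mathbb R .
$$
Thus $\gamma\ge0$. If $\gamma=0$, then $g_0=g_1=0$, so $(p_1-p_0)l$ is constant, a contradiction. Dropping the normalization $p_0+p_1=1$, we scale the solution so that $\gamma=1$. Minimizing over $\tau$ gives
$$
S_i:=p_if_i+m_ih_i-g_i^2\ge0\quad\text{on }\mathbb R^n .
$$
Put $g_t:=(1-t)g_0+tg_1$ and $\Delta:=g_1-g_0-1$. The definition of $g_i$ gives
$$
(p_1-p_0)l-(m_1-m_0)=2\Delta+1. \tag{6}
$$

We compute $(1-t)(p_0f_0+m_0h_0)+t(p_1f_1+m_1h_1)$ in two ways. By (6), it equals
$$
p(t)f_t+m(t)h_t+t(1-t)(2\Delta+1).
$$
By the definition of $S_i$, it equals
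$$
(1-t)S_0+tS_1+g_t^2+t(1-t)(\Delta+1)^2 .
$$
This yields the first identity:
$$
p(t)f_t+m(t)h_t=(1-t)S_0+tS_1+g_t^2+t(1-t)\Delta^2 . \tag{7}
$$

Next, subtracting the two equations $f_i+\mu_ih_i=(S_i+g_i^2)/p_i$ gives
$$
(\mu_1-\mu_0)h_t=\frac{S_1}{p_1}-\frac{S_0}{p_0}+\frac{g_1^2}{p_1}-\frac{g_0^2}{p_0}-l+\mu_1-(\mu_1-\mu_0)t .
$$
Substitute $g_0=g_t-t(\Delta+1)$ and $g_1=g_t+(1-t)(\Delta+1)$, and eliminate $l$ by (6). We obtain the second identity:
$$
(\mu_1-\mu_0)h_t=\frac{S_1}{p_1}-\frac{S_0}{p_0}+\xi^TR(t)\xi,\qquad \xi:=(g_t,\Delta,1)^T. \tag{8}
$$
Here $R(t)$ is a symmetric $3\times3$ polynomial matrix of the form
$$
R(t)=\begin{bmatrix}R_1(t)&\rho(t)\\ \rho(t)^T&c(t)\end{bmatrix},\qquad
c(t)=\frac{(1-t)^2}{p_1}-\frac{t^2}{p_0}+(\text{affine in }t).
$$
Since $p_0\ne p_1$, the polynomial $c$ is not zero.

*Step 2: perturbing the multiplier.* Let $t\in[0,1]$, $\theta\ge0$ and $w:=\theta\,t(1-t)c(t)$. Add $w$ times (8) to (7), and use $g_t^2\ge t(1-t)g_t^2$. This gives
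$$
pf_t+\big(m+(\mu_1-\mu_0)w\big)h_t\ \ge\ \Big(1-t-\frac w{p_0}\Big)S_0+\Big(t+\frac w{p_1}\Big)S_1
+t(1-t)\,\xi^T\begin{bmatrix}I+\theta cR_1&\theta c\rho\\ \theta c\rho^T&\theta c^2\end{bmatrix}\xi .
$$
There is an $\varepsilon>0$ such that the following hold for all $t\in[0,1]$ and $\theta\in[0,\varepsilon]$:

- the coefficients of $S_0$ and $S_1$ are nonnegative;
- $I+\theta cR_1\succeq I/2$;
- $2\theta\|\rho\|^2\le1$.

The Schur complement in the last matrix is then at least $\theta c^2(1-2\theta\|\rho\|^2)\ge0$. Hence the right side is nonnegative.

Let $t_*\notin[0,1]$ be the root of $p$. Since $c\neq0$, we can write
$$
(\mu_1-\mu_0)\,t(1-t)c(t)=p(t)^j\pi(t),\qquad \pi(t_*)\ne0 .
$$
With $\varepsilon':=\varepsilon\min_{[0,1]}p^j>0$, we have shown that
$$
\frac{m(t)+\theta\pi(t)}{p(t)}\in J(t),\qquad \forall t\in[0,1],\ \theta\in[0,\varepsilon']. \tag{9}
$$

*Step 3: cancelling the pole.* Define
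$$
\theta(t):=\frac{\varepsilon'}2-\Big(\frac{\varepsilon'}2+\frac{m(t_*)}{\pi(t_*)}\Big)\Big(\frac{2t-1}{2t_*-1}\Big)^N .
$$
As $|2t_*-1|>1$, we have $0\le\theta(t)\le\varepsilon'$ on $[0,1]$ for large $N$. The polynomial $m+\theta\pi$ vanishes at $t_*$, so $\mu:=(m+\theta\pi)/p$ is a polynomial. By (9), $\mu(t)\in J(t)$ on $[0,1]$. ∎

**Proof of Theorem 6.** We treat three cases.

**(a) Degree at most three.** Replacing $h$ by $(h-\alpha)/(\beta-\alpha)$ changes neither $K$ nor $T$, so we assume $[\alpha,\beta]=[0,1]$. Let $f\ge0$ on $K$. By Lemma 1, $f$ has the form (1). If $l$ is constant, then $f$ is quadratic and Theorem 1 gives $f\in T$. Otherwise, Lemmas 4 and 2 give $f\in T$.

**(b) $n=2$.** After an affine change of variables and a shift of $\alpha,\beta$, we may assume $h=xy$. We first note that
$$
g\ge0\text{ on }K\quad\Longrightarrow\quad h^{2k}g\in T\text{ for some }k. \tag{10}
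$$
Indeed, for $2k\ge\deg g$, the expression $x^{2k}g(x,t/x)$ is a polynomial in $(t,x)$ that is nonnegative on $[\alpha,\beta]\times\mathbb R$. Apply Theorem 2, put $t=xy$, and multiply by $y^{2k}$.

Suppose $\alpha<0<\beta$. In a representation of $h^2g\in T$, every squared polynomial vanishes on both axes and so is divisible by $h$. Hence $h^2g\in T$ implies $g\in T$.

Suppose $\alpha=0$ and $hg=(\beta-h)\sigma_0+h\sigma_1$. For the same reason, $\sigma_0=h^2\sigma_0'$ with $\sigma_0'$ SOS. Then $g=h(\beta-h)\sigma_0'+\sigma_1\in T$. The case $\beta=0$ is symmetric. Together with (10), this settles the case $0\in[\alpha,\beta]$.

Now let $0\notin[\alpha,\beta]$, and let $f\ne0$ be nonnegative on $K$. Since $K$ is the closure of its interior, we may remove square factors and assume that $f$ is squarefree. Put $e_i:=x^i$ for $i\ge0$ and $e_i:=y^{-i}$ for $i<0$, and write
$$
f=\sum_{i=i_0}^{i_1}c_i(h)e_i,\qquad c_{i_0}\neq0,\quad c_{i_1}\ne0,
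$$
with univariate polynomials $c_i$.

The Laurent polynomial $f(x,t/x)$ is squarefree in $\mathbb R(t)[x,1/x]$, because this ring is a localization of $\mathbb R[x,y]$. So, for all but finitely many $t\in[\alpha,\beta]$, it has nonzero extreme coefficients and no multiple nonzero root. For these $t$, nonnegativity forces it to be positive on $\mathbb R\setminus\{0\}$, with $i_0$ and $i_1$ even. Moreover, $i_0\le0\le i_1$, since otherwise $x^2$ or $y^2$ would divide $f$.

Let $\xi$ be the vector with entries $e_i$, $i_0/2\le i\le i_1/2$. Each $e_i$ with $i_0\le i\le i_1$ is a product of two entries of $\xi$. Hence $f=\xi^TG(h)\xi$ for a symmetric polynomial matrix $G$.

The function $\omega(t):=\inf_{h=t}f/\|\xi\|^2$ is semialgebraic and nonnegative on $[\alpha,\beta]$. By the above, it is positive outside a finite set $Z\subset[\alpha,\beta]$. After enlarging $Z$, it is also continuous outside $Z$. Near each point of $Z$ it is bounded below by a power of the distance to that point [3, Section 2.6]. Thus
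$$
w(t):=\delta\prod_{z\in Z}(t-z)^N
$$
satisfies $w^2\le\omega$ on $[\alpha,\beta]$ for large $N$ and small $\delta>0$. By (10), the polynomial $g:=f-w(h)^2\|\xi\|^2$ satisfies $h^{2k}g\in T$ for some $k$.

Since $w(0)\ne0$, there is a polynomial $\eta(t)$ such that $t^{2k}$ divides $\chi:=1-w^2\eta$. This property survives adding a multiple of $t^{2k}$ to $\eta$. As $0\notin[\alpha,\beta]$, the Weierstrass theorem lets us make $\eta$ as small as we wish on $[\alpha,\beta]$. We choose it so that $\chi>0$ and $\chi I+\eta G\succeq0$ there. Then
$$
f=\frac{\chi(h)}{h^{2k}}\cdot h^{2k}g+w(h)^2\,\xi^T\big(\chi(h)I+\eta(h)G(h)\big)\xi .
$$
By Theorem 5, the polynomial $\chi(h)/h^{2k}$ and the last term lie in $T$. Hence $f\in T$.

**(c) $n\ge3$ and degree four.** We place the eight-point configuration of Hilbert [7] and Robinson on one level set of $h$; see [1, 15] for this method. Robinson's form
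$$
y_1^2(y_1-y_4)^2+y_2^2(y_2-y_4)^2+y_3^2(y_3-y_4)^2+2y_1y_2y_3(y_1+y_2+y_3-2y_4)
$$
is nonnegative and not SOS [15]. It vanishes at exactly seven points of $\{0,1\}^3\times\{1\}$. A linear substitution turns it into a nonnegative quartic form $\Phi$ that vanishes at $(\epsilon,1)$ for all $\epsilon\in\{\pm1\}^3$ except $\epsilon^*=(1,1,1)$, where it is positive.

Let $H$ be the homogenization of $h_t$ on $\mathbb R^{n+1}$, with homogenizing coordinate $x_0$. It is indefinite. It has rank at least three for all but at most one $t$, so we fix such a $t\in(\alpha,\beta)$. From an $H$-orthogonal basis, select $z_1,\dots,z_4$ such that

- $H(z_1),H(z_2),H(z_3)$ are nonzero and not all of one sign;
- $x_0$ does not vanish at all four vectors.

The form $\sum_ia_i^2H(z_i)$ in $a\in\mathbb R^4$ is indefinite and irreducible, so it divides no product of nonzero linear forms. By (Z), it has a real zero $a$ at which all $a_i$ are nonzero and all eight vectors
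$$
z_\epsilon:=\epsilon_1a_1z_1+\epsilon_2a_2z_2+\epsilon_3a_3z_3+a_4z_4
$$
have nonzero coordinate $x_0$. Since $H(z_\epsilon)=0$, we can write $z_\epsilon=\lambda_\epsilon(x_\epsilon,1)$ with $\lambda_\epsilon\ne0$ and $h(x_\epsilon)=t$.

Let $\Pi:\mathbb R^{n+1}\to\mathbb R^4$ be a linear map sending $a_iz_i$ to the $i$-th unit vector, and set $f(x):=\Phi(\Pi(x,1))$. Then $f\ge0$ on $\mathbb R^n$, $f(x_{\epsilon^*})>0$, and $f$ vanishes at the other seven points $x_\epsilon$.

Every polynomial $s$ of degree at most two satisfies $\sum_\epsilon\epsilon_1\epsilon_2\epsilon_3\lambda_\epsilon^2s(x_\epsilon)=0$, because $\lambda_\epsilon^2s(x_\epsilon)$ has degree at most two in $\epsilon$. By the Cauchy–Schwarz inequality, there is a $C>0$, independent of $s$, such that
$$
s(x_{\epsilon^*})^2\le C\sum_{\epsilon\ne\epsilon^*}s(x_\epsilon)^2 .
$$
Suppose $f+\delta\in T$ with $\delta\ge0$. By Lemma 1(i), each squared polynomial in the representation agrees on $\{h=t\}$ with a polynomial of degree at most two. Summing the last inequality with the weights $\beta-t$ and $t-\alpha$ gives
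$$
f(x_{\epsilon^*})+\delta\le7C\delta . \tag{11}
$$
This fails for $\delta=0$, so $f\notin T$. ∎

## 3 Strong Duality for (P)

We now translate Theorem 6 into statements about the dual problems.

**Theorem 7.** *Let Assumption 1 hold.*

*(i) If $\deg f\le3$ or $n=2$, then $v({\rm P})=v({\rm D}_r)$ for all sufficiently large $r$. If this value is finite, it is attained in $({\rm D}_r)$ for all sufficiently large $r$.*

*(ii) Let $\deg f\le3$. If $f$ does not have the form (1), then $v({\rm P})=-\infty$. Otherwise, $v({\rm P})\ge s$ if and only if the conditions of Lemma 3 can be satisfied with $q$ replaced by $q-s$.*

*(iii) If $n\ge3$, there is a quartic $f$ with $\sup_rv({\rm D}_r)<v({\rm P})=0$.*

*Proof.* We always have $v({\rm D}_r)\le v({\rm P})<+\infty$. If $v({\rm P})=-\infty$, item (i) is immediate. Otherwise, Theorem 6 gives $f-v({\rm P})\in T$, which proves (i). Item (ii) follows from Lemmas 1 and 3. For the quartic in part (c) above, $v({\rm P})=0$, while (11) gives $v({\rm D}_r)\le-f(x_{\epsilon^*})/(7C)$ for all $r$. ∎

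For fixed $s$, the test in (ii) consists of two linear matrix inequalities of size $n+2$ in the unknowns $(p_0,p_1,m_0,m_1,\phi)$. It can therefore be used in a bisection on $s$.

Item (i) also answers the cubic version of the boundedness question of [14], whose quadratic version was answered in [20].

**Corollary 1.** *Under Assumption 1, a cubic is bounded below on $K$ if and only if $({\rm D}_r)$ is feasible for some $r$.*

For quadratic $f$, Theorem 1 shows that $r=1$ suffices. For cubic $f$, no fixed order does. The proof uses Markov's inequality, in the spirit of Stengle's degree bounds [18].

**Theorem 8.** *Let $h=x_2^2-x_1^2$ on $\mathbb R^2$ and $[\alpha,\beta]=[0,1]$. For every integer $k\ge2$, there is a cubic $f$ such that $v({\rm P})=0$ and $v({\rm D}_r)<0$ whenever $r^2<k/8$.*

*Proof.* A dilation of the variables lets us work with $[\alpha,\beta]=[0,k^2+1]$ instead. Write $x:=x_1$ and $u:=x_2-1$, and define
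$$
f:=3x^2+(k+1)u^2+2x(h-1).
$$
With $\tau:=t-1\in[-1,k^2]$, we have
$$
f_t=3x^2+(k+1)u^2+2\tau x,\qquad h_t=u^2+2u-x^2-\tau .
$$
For every $\theta$,
$$
\theta f_t-\tau h_t=(\tau+\theta x-u)^2+\Psi,\qquad
\Psi:=\theta\big(3x^2+(k+1)u^2\big)-\tau(u^2-x^2)-(\theta x-u)^2 .
$$
For fixed $(x,u)$, the function $\Psi$ is concave in $(\tau,\theta)$. At $(\tau,\theta)=(-1,1)$ and $(k^2,k)$, it equals
$$
x^2+2xu+(k+1)u^2\qquad\text{and}\qquad 3kx^2+2kxu+(k-1)u^2,
$$
respectively. Both forms are nonnegative for $k\ge2$. So $\Psi\ge0$ on the segment joining these two points, along which $\theta\ge1$ and $\tau$ covers $[-1,k^2]$. Hence $f\ge0$ on $K$. As $f$ vanishes at the feasible point $x=u=0$, we get $v({\rm P})=0$.

Suppose $v({\rm D}_r)=0$. For every $\delta>0$, Lemma 2 gives a polynomial $\mu_\delta$ of degree at most $r$ with $f_t+\delta+\mu_\delta(t)h_t\ge0$ for $t\in[0,k^2+1]$. The coefficients of $x^2$ and $u^2$ force $-k-1\le\mu_\delta\le3$ on this interval. Letting $\delta\to0$ along a subsequence, we obtain a polynomial $\mu$ of degree at most $r$ with the same bounds and with $\mu(t)\in J(t)$.

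The nonnegative function $f_1+\mu(1)h_1$ vanishes at $x=u=0$. Its gradient vanishes there, so $\mu(1)=0$. Evaluating $f_0+\mu(0)h_0$ at $(x,u)=(1/3,0)$ gives $\mu(0)\ge3/8$. The mean value theorem and Markov's inequality now yield
$$
\frac38\le\max_{[0,k^2+1]}|\mu'|\le\frac{r^2(k+4)}{k^2+1}\le\frac{3r^2}{k}.
$$
Thus $r^2\ge k/8$. ∎

We end by showing that Assumption 1 cannot be weakened to the hypothesis $B\ne0$ of Theorem 1. The cubic S-lemma fails in high dimension even for $B=I$.

Let $\Phi$ be the quartic form used above. Since $\|y\|^4$ is interior to the cone of SOS quartic forms, we can write $C\|y\|^4-\Phi(y)=\|Q(y)\|^2$ for some $C>0$ and some vector $Q$ of quadratic forms. In the variables $(y,z,u)$, take $\alpha<\beta=1$ and
$$
h:=\|y\|^2+\|z\|^2+(u-1)^2,\qquad f:=4Cu^2+\|z\|^2-2z^TQ(y).
$$
On $K$ we have $2u\ge\|y\|^2$, so the cubic $f$ satisfies $f\ge\Phi(y)\ge0$ there. Now substitute
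$$
z=Q(y),\qquad u=1-\sqrt{1-\|y\|^2-\|Q(y)\|^2}.
$$
Then $h=1$ and $f=\Phi(y)+O(\|y\|^6)$ near $y=0$. If $f$ were in $T$, this would be a sum of squares of power series in $y$. Its lowest-order term $\Phi$ would then be SOS, which is false.

## 4 Conclusion

For an indefinite quadratic constraint with interval bounds, the S-lemma with SOS multipliers holds up to degree three in every dimension and in every degree in the plane. It fails in all remaining cases. As a result, the cubic generalized trust region subproblem with an indefinite constraint has an exact dual of finite order, although that order cannot be bounded independently of the objective. We have not classified the semidefinite constraints for which the cubic S-lemma holds. In particular, the smallest dimension in which it fails on the ball remains to be determined.
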